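\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage}

\newcommand{\dproof}{\noindent {Proof.} \quad}
\newcommand{\fproof}{\hfill $\square$ \bigskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{problem}[definition]{Problem}
\newtheorem{remark}[definition]{Remark}
\newtheorem{coro}[definition]{Corollary}
\numberwithin{equation}{section}

\begin{document}
\title{A short proof of the maximum principles for insider games, with a corrected concavity condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give short proofs of the sufficient and the necessary maximum principle of Draouil and \O ksendal for jump diffusion games with inside information. We work under explicit versions of the customary martingale, integrability and differentiation assumptions. Both principles follow from one identity, without supergradients and without the linearised state equation. In the sufficient principle, the maximised Hamiltonian is assumed to be concave in the state regarded as a function of the opponent's signal. This is how the original proof uses it, and we show by an example that concavity in a real variable is not enough.
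\end{abstract}

\section{Introduction}
In this paper we give a short derivation of the Hamiltonian characterisation of Nash equilibria in \emph{insider games}, due to Draouil and \O ksendal \cite[Theorems 4.2 and 5.1]{DrO2}.

The setting is the following. Let $B$ be a Brownian motion and $\tilde N$ an independent compensated Poisson random measure with L\'evy measure $\nu$, on a space $(\Omega,\mathbb F=\{\mathcal F_t\}_{t\ge0},\mathbf P)$ with the usual conditions. Two players control a jump diffusion on $[0,T]$. Besides $\mathcal F_t$, player $i$ knows from the start a real signal $Y_i$, which is $\mathcal F_{T_0}$-measurable for some $T_0>T$. Following the one-player method of \cite{DrO1}, the paper \cite{DrO2} freezes $Y=(Y_1,Y_2)$ at a value $y=(y_1,y_2)$ and states its maximum principles for the resulting $y$-parametrised game. That is the game we study.

Our proofs start from one exact formula, Lemma \ref{lem}. It expresses the gain from a unilateral deviation through first order remainders, in the state variable, of the Hamiltonian and of the terminal payoff.

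For the \emph{sufficient principle} we need the sign of these remainders. The proof in \cite{DrO2}, like the recent one-player proof of Ye and Shi \cite[Proposition 3.2]{YS}, produces a supergradient of the maximised Hamiltonian and then identifies it by means of an auxiliary function. We compare two chords instead, in the single display \eqref{chords}.

For the \emph{necessary principle} we divide the same formula by the size of the deviation. The variation of the state drops out, so the linearised state equation and the long second It\^o computation of \cite{DrO2} are not needed.

Two points about the statements should be made at the outset. First, the concavity condition in \cite[Theorem 4.2]{DrO2} is written with a real argument $x$. It is then applied, in (4.23) of that paper, to a state which still depends on the opponent's parameter. With a real argument the theorem is false (Section \ref{ex1}). We prove it with concavity on a space of functions containing the states. For a player whose states do not depend on the opponent's parameter, this is the printed condition.

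Second, \cite{DrO2} treats local martingales as martingales and freely exchanges derivatives and integrals. We state what we use of this kind as (I1), (I2) and (I3). The martingale assumption cannot be removed by localisation (Section \ref{ex2}). For the necessary principle our exchange of limits is not the one made in \cite{DrO2}, so we also cover the original conventions, in Remark \ref{orig}.

The tools are classical. The idea of adding the differential of (adjoint)$\times$(state) to the payoff and then arguing pointwise is found in Rozonoer \cite{R}, Mangasarian \cite{M}, and Leitmann and Stalford \cite{LS}. For stochastic versions see \cite{Bi}, and see \cite{FOS} for jump diffusions and \cite{AO} for games with partial information. Concavity of the maximised Hamiltonian is Arrow's condition, see \cite{AK, SS}. Our chord comparison rests on the elementary fact behind the lemma of Benveniste and Scheinkman \cite{BS}: a concave function touched from below by a differentiable function lies below the tangent of that function.

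The paper is arranged as follows:
\begin{itemize}
\item In Section 2 we recall the little we need about the Donsker delta functional.
\item In Section 3 we state the game and prove the identity.
\item Sections 4 and 5 contain the sufficient and the necessary maximum principle.
\item In Section 6 we specialise to zero-sum games.
\item In Section 7 we give the two examples mentioned above.
\end{itemize}

\section{The Donsker delta functional}
\begin{definition}
A Donsker delta functional of $Y$ is a continuous map $y\mapsto\delta_Y(y)$ from $\R^2$ to the Hida space $(\mathcal S)^*$ such that $\int_{\R^2}\phi(y)\delta_Y(y)dy=\phi(Y)$ whenever $\phi$ is measurable and the integral converges.
\end{definition}
As in \cite{DrO2} we assume that it exists, and we put
\begin{equation}
M(t,y)=\E[\delta_Y(y)\,|\,\mathcal F_t],\qquad 0\le t\le T.
\end{equation}
This is the conditional density of $Y$ given $\mathcal F_t$. We work with a version which is nonnegative, jointly measurable, adapted and c\`adl\`ag in $t$. The proofs of the theorems use no other property of $M$.

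\section{The insider game and the gain from a deviation}
For $i=1,2$, let $\mathcal A_i$ be a given set of controls $u_i(t,y_i)$ with values in $\mathbf A_i\subset\R^d$. Controls and stochastic integrands are measurable for the product of the $\mathbb F$-predictable $\sigma$-algebra and the Borel $\sigma$-algebra of the parameter. Under integral signs, c\`adl\`ag processes are replaced by their left limits. The integrands of $dB$ and $\tilde N$ are a.s.\ square integrable for $dt$ and $\nu(d\zeta)dt$, respectively.

Each $u=(u_1,u_2)\in\mathcal A_1\times\mathcal A_2$ has a state $x=x^u(t,y)$, which solves
\begin{equation}\label{state}
dx=b(t,x,u,y)dt+\sigma(t,x,u,y)dB(t)+\int_\R\gamma(t,x,u,y,\zeta)\tilde N(dt,d\zeta),\qquad x(0,y)=x_0(y).
\end{equation}
The \emph{performance functionals} are the absolutely convergent integrals
\begin{equation}\label{J}
J_i(u)=\int_{\R^2}\E\Big[\int_0^TM(t,y)f_i(t,x,u,y)dt+M(T,y)g_i(x(T,y),y)\Big]dy.
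\end{equation}
Throughout, $j=3-i$ denotes the opponent of player $i$. A \emph{deviation of player $i$} from $\hat u$ is a pair $u\in\mathcal A_1\times\mathcal A_2$ with $u_j=\hat u_j$. Problem 4.1 of \cite{DrO2} reads:

\begin{problem}\label{prob}
Find a Nash equilibrium, that is, $\hat u\in\mathcal A_1\times\mathcal A_2$ such that $J_i(u)\le J_i(\hat u)$ for $i=1,2$ and every deviation $u$ of player $i$.
\end{problem}

The \emph{Hamiltonians} are
\begin{align}
H_i(t,x,y,u,p,q,r)={}&M(t,y)f_i(t,x,u,y)+b(t,x,u,y)p+\sigma(t,x,u,y)q\nonumber\\
&+\int_\R\gamma(t,x,u,y,\zeta)r(\zeta)\nu(d\zeta).\label{H}
\end{align}
We assume that $H_i$ and $g_i$ are $C^1$ in $x\in\R$. From now on we fix a pair $\hat u\in\mathcal A_1\times\mathcal A_2$, with state $\hat x$ and with \emph{adjoint processes} $(\hat p_i,\hat q_i,\hat r_i)(t,y)$ solving
\begin{equation}\label{adj}
\begin{cases}
d\hat p_i=-\partial_xh_i(\hat x,\hat u_i)\,dt+\hat q_i\,dB(t)+\int_\R\hat r_i(\zeta)\tilde N(dt,d\zeta),\\
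\hat p_i(T,y)=M(T,y)\,g_i'(\hat x(T,y),y).
\end{cases}
\end{equation}
Here, with $(t,y,\omega)$ suppressed,
\[
h_1(x,v)=H_1(t,x,y,(v,\hat u_2),\hat p_1,\hat q_1,\hat r_1),\qquad
h_2(x,v)=H_2(t,x,y,(\hat u_1,v),\hat p_2,\hat q_2,\hat r_2).
\]
For a deviation $u$ of player $i$ with state $x$, put $z=x-\hat x$ and define the remainders
\begin{align}
D(t,y)&=h_i(x,u_i)-h_i(\hat x,\hat u_i)-\partial_xh_i(\hat x,\hat u_i)\,z,\label{D}\\
G(y)&=M(T)\{g_i(x(T))-g_i(\hat x(T))-g_i'(\hat x(T))\,z(T)\}.\label{G}
\end{align}
Our martingale and integrability assumption is this:
\begin{itemize}
\item[(I1)] For $i=1,2$ and every deviation of player $i$, we have $D\in L^1(dt\,dy\,d\mathbf P)$ and $G\in L^1(dy\,d\mathbf P)$, and the local martingale part of $\hat p_iz$ is a martingale for a.e.\ $y$.
\end{itemize}

\begin{lemma}\label{lem}
Assume {\rm(I1)}. For every deviation $u$ of player $i$,
\begin{equation}\label{gain}
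J_i(u)-J_i(\hat u)=\int_{\R^2}\E\Big[\int_0^TD(t,y)\,dt+G(y)\Big]dy.
\end{equation}
\end{lemma}
\dproof
Fix $y$. Let $\Delta b$ be the value of $b$ along $(x,u)$ minus its value along $(\hat x,\hat u)$, and likewise for the other coefficients. By the It\^o product rule and \eqref{H},
\begin{align}
d(\hat p_iz)&=\Big\{\hat p_i\Delta b+\hat q_i\Delta\sigma+\int_\R\hat r_i\Delta\gamma\,d\nu-\partial_xh_i(\hat x,\hat u_i)z\Big\}dt+dm\nonumber\\
&=\{D-M\Delta f_i\}\,dt+dm,\label{ito}
\end{align}
where $m$ is the local martingale part, with $m(0)=0$. Since $z(0)=0$ and $\hat p_i(T)z(T)=M(T)\Delta g_i-G$, this gives
\[
\int_0^TM\Delta f_i\,dt+M(T)\Delta g_i=\int_0^TD\,dt+G+m(T).
\]
Take expectations and integrate over $y$.
\fproof

\section{A sufficient maximum principle}
Player $i$ knows $y_i$ but not $y_j$, so for this player the current state is a function of $y_j$. Let $V_i$ be a vector space of Borel functions of $y_j$, which may depend on $(t,y_i,\omega)$. We require that, for each deviation $u$ of player $i$ (including $u=\hat u$), the function $y_j\mapsto x^u(t,y)$ lies in $V_i$ for a.e.\ $(t,y_i,\omega)$. For $\xi\in V_i$ and $v\in\mathbf A_i$ put
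\begin{equation}
K_i(\xi,v)=\int_\R h_i(\xi(y_j),v)\,dy_j,\qquad
\hat{\mathcal H}_i(\xi)=\sup_{v\in\mathbf A_i}K_i(\xi,v).
\end{equation}
If the states do not depend on $y_j$, we may take $V_i=\R$, the space of constants. As in (4.22) of \cite{DrO2}, we differentiate under the integral sign:
\begin{itemize}
\item[(I2)] For $i=1,2$ and a.e.\ $(t,y_i,\omega)$, the integrals $K_i(\xi,v)$ converge absolutely, and
\[
\frac{d}{d\varepsilon}K_i(\hat x+\varepsilon\xi,\hat u_i)\Big|_{\varepsilon=0}=\int_\R\partial_xh_i(\hat x,\hat u_i)\,\xi\,dy_j\qquad\text{for all }\xi\in V_i.
\]
\end{itemize}

\begin{theorem}[Sufficient maximum principle]\label{suff}
Assume {\rm(I1)} and {\rm(I2)}. Suppose that, for $i=1,2$:
\begin{enumerate}
\item $x\mapsto g_i(x,y)$ is concave for all $y$;
\item $\hat{\mathcal H}_i$ is concave on $V_i$ for a.e.\ $(t,y_i,\omega)$;
\item $K_i(\hat x,\hat u_i)=\hat{\mathcal H}_i(\hat x)$ for a.e.\ $(t,y_i,\omega)$.
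\end{enumerate}
Then $\hat u$ is a Nash equilibrium for Problem \ref{prob}.
\end{theorem}
\dproof
Let $u$ be a deviation of player $i$. Fix $(t,y_i,\omega)$ outside a null set. For $\varepsilon>0$,
\begin{align}
K_i(x,u_i)-K_i(\hat x,\hat u_i)
&\le\hat{\mathcal H}_i(\hat x+z)-\hat{\mathcal H}_i(\hat x)\nonumber\\
&\le\frac{\hat{\mathcal H}_i(\hat x)-\hat{\mathcal H}_i(\hat x-\varepsilon z)}{\varepsilon}
\le\frac{K_i(\hat x,\hat u_i)-K_i(\hat x-\varepsilon z,\hat u_i)}{\varepsilon}.\label{chords}
\end{align}
The two outer inequalities use condition 3 and $K_i\le\hat{\mathcal H}_i$. The middle one holds because consecutive chords of a concave function have decreasing slopes. Letting $\varepsilon\downarrow0$ and using (I2), we get $\int_\R D\,dy_j\le0$. Moreover $G\le0$, by condition 1 and $M\ge0$. Hence $J_i(u)\le J_i(\hat u)$ by \eqref{gain} and Fubini's theorem.
\fproof

The proof needs no topology on $V_i$, no convexity of $\mathbf A_i$ and no regularity in the control.

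\begin{remark}\rm
If $V_i$ is stable under multiplication by indicators of Borel sets, the derivative formula in (I2) need not be assumed. Indeed, the sets
\[
S_n=\Big\{y_j\in[-n,n]:\ \sup_{0\le s\le1}|\partial_xh_i(\hat x-sz,\hat u_i)\,z|\le n\Big\}
\]
increase to $\R$. Apply \eqref{chords} with $z\mathbf 1_{S_n}$ and $\hat x+z\mathbf 1_{S_n}$ in place of $z$ and $x$. Bounded convergence as $\varepsilon\downarrow0$ gives
\[
\int_{S_n}D\,dy_j+\int_{\R\setminus S_n}\{h_i(\hat x,u_i)-h_i(\hat x,\hat u_i)\}\,dy_j\le0,
\]
and $n\to\infty$ yields $\int_\R D\,dy_j\le0$.
\end{remark}

\subsection{Games with a single insider}
Suppose that player 2 has no signal. Put $M(t,y)=\E[\delta_{Y_1}(y_1)|\mathcal F_t]$, and replace $dy_2$ everywhere by the unit mass at $0$. Then $V_1=\R$ and $K_1=h_1$, and (I2) is automatic for $i=1$. We obtain \cite[Theorem 4.3]{DrO2}, with the concavity for player 2 taken on $V_2$.

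\begin{coro}
In this setting assume {\rm(I1)} and {\rm(I2)}, and let $g_1,g_2$ be concave in $x$. Suppose that, almost everywhere,
\begin{enumerate}
\item $\sup_vh_1(\cdot,v)$ is concave on $\R$, and $\hat u_1$ maximises $h_1(\hat x,\cdot)$ over $\mathbf A_1$;
\item $\sup_vK_2(\cdot,v)$ is concave on $V_2$, and $\hat u_2$ maximises $K_2(\hat x,\cdot)$ over $\mathbf A_2$.
\end{enumerate}
Then $\hat u$ is a Nash equilibrium.
\end{coro}
\dproof
The proofs of Lemma \ref{lem} and Theorem \ref{suff} hold for any $\sigma$-finite measures in place of $dy_1$ and $dy_2$.
\fproof

\section{A necessary maximum principle}
We now drop concavity and (I2), and let the Hamiltonians be $C^1$ in $(x,u)$. For $i=1,2$ we take the following assumptions from \cite{DrO2}.
\begin{itemize}
\item[A1.] If $t_0\in[0,T]$ and $\alpha(y_i,\omega)\in\R^d$ is bounded and $\mathcal B(\R)\otimes\mathcal F_{t_0}$-measurable, then $\mathbf 1_{(t_0,T]}\alpha\in\mathcal A_i$.
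\item[A2.] Let $\beta_0\in\mathcal A_i$ be bounded by $C>0$. Then
\[
\rho_i:=\frac1{2C}\,\mathrm{dist}(\hat u_i,\partial\mathbf A_i)\wedge1>0,
\]
and $\beta=\rho_i\beta_0$ satisfies $\hat u_i+a\beta\in\mathcal A_i$ for small $|a|$. We call such a $\beta$ a \emph{direction} of player $i$. We write $u^a,z^a,D^a,G^a$ for the corresponding deviation, state difference and remainders.
\item[A3.] For every direction and all $(t,y)$, the derivative $\chi=\lim_{a\to0}z^a/a$ exists in probability.
\end{itemize}
Taken literally, A1 forces $\mathbf A_i=\R^d$. Then $\rho_i=1$, and the directions are the bounded elements of $\mathcal A_i$. We keep the factor $\rho_i$ so that the proof also applies to constrained controls, when A1 only means that these processes may serve as $\beta_0$. From A3 we have omitted the requirement of \cite{DrO2} that $\chi$ be square integrable and solve the linearised state equation.

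The exchange of limit and integral that we use is:
\begin{itemize}
\item[(I3)] For every direction, the limits of $D^a/a$ and $G^a/a$ as $a\to0$ are also limits in $L^1(dt\,dy\,d\mathbf P)$ and $L^1(dy\,d\mathbf P)$, respectively.
\end{itemize}
The proof below shows that these limits exist in probability. So (I3) holds, for example, when the quotients have integrable majorants.

\begin{theorem}[Necessary maximum principle]\label{nec}
Assume {\rm A1--A3}, {\rm(I1)} and {\rm(I3)}. The following statements are equivalent:
\begin{enumerate}
\item $\frac d{da}J_i(u^a)|_{a=0}=0$ for $i=1,2$ and every direction of player $i$.
\item For $i=1,2$ and a.e.\ $(t,y_i,\omega)$,
\begin{equation}
F_i(t,y_i):=\int_\R\partial_vh_i(\hat x,\hat u_i)\,dy_j=0.
\end{equation}
\end{enumerate}
In particular, under these assumptions a Nash equilibrium satisfies statement 2.
\end{theorem}
The words ``for all $t$'' in \cite[Theorem 5.1]{DrO2} have to be read in this almost everywhere sense, since changing a control at one instant does not affect $J_i$.

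\medskip
\dproof
By \eqref{D}, \eqref{G} and differentiability,
\[
D^a=a\,\partial_vh_i(\hat x,\hat u_i)\cdot\beta+o(|z^a|+|a|),\qquad G^a=o(|z^a(T)|).
\]
So A3 gives $D^a/a\to\partial_vh_i(\hat x,\hat u_i)\cdot\beta$ and $G^a/a\to0$ in probability, and hence in $L^1$ by (I3). Taking $C=1$ and $\beta_0=\mathbf 1_{(0,T]}e_k$, where $e_k$ is a coordinate vector, we see that $F_i$ is defined a.e.\ and that $\rho_iF_i$ is integrable. Dividing \eqref{gain} by $a$, we get for every direction
\begin{equation}\label{grad}
\frac d{da}J_i(u^a)\Big|_{a=0}=\E\Big[\int_0^T\!\!\int_\R F_i\cdot\beta\;dy_i\,dt\Big].
\end{equation}
Thus 2 implies 1.

Conversely, assume 1. Take $C=1$ and $\beta_0=\mathbf 1_{(t_0,T]}\mathbf 1_Se_k$ with $S\in\mathcal B(\R)\otimes\mathcal F_{t_0}$. By \eqref{grad}, $\rho_iF_i$ has integral zero over every set $(t_0,T]\times S$. These sets form a $\pi$-system which contains $(0,T]\times\R\times\Omega$ and generates the product of the predictable and Borel $\sigma$-algebras on it. Since $\rho_iF_i$ is measurable for this product, it vanishes a.e. As $\rho_i>0$, statement 2 follows.
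\fproof

\begin{remark}\label{orig}\rm
The theorem also holds if (I1) and (I3) are replaced by the conventions of \cite{DrO2}. Write $\dot\phi=\partial_x\phi\,\chi+\partial_{u_i}\phi\cdot\beta$, with derivatives taken along $(\hat x,\hat u)$. In that paper $\chi(0)=0$ and $d\chi=\dot b\,dt+\dot\sigma\,dB+\int_\R\dot\gamma\,\tilde N(dt,d\zeta)$. Moreover \eqref{J} and \eqref{H} are differentiated under the integral signs, the resulting integrals are taken to converge absolutely, and the local martingale part $m$ of $\hat p_i\chi$ is taken to be a martingale. The computation \eqref{ito}, with $\chi$ in place of $z$, then reads
\[
d(\hat p_i\chi)=\{\partial_vh_i(\hat x,\hat u_i)\cdot\beta-M\dot f_i\}\,dt+dm.
\]
Since $\hat p_i(T)\chi(T)=M(T)g_i'(\hat x(T))\chi(T)$, integration gives \eqref{grad}. The rest of the proof is unchanged.
\end{remark}

\section{The zero-sum case}
Let $f_2=-f_1$ and $g_2=-g_1$, and put $J=J_1=-J_2$. Then $H_2(\,\cdot\,,-p,-q,-r)=-H_1(\,\cdot\,,p,q,r)$. Hence $-(\hat p_1,\hat q_1,\hat r_1)$ solves the adjoint equation of player 2, and we choose this solution. With this choice
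\[
\underline K(\xi,v):=\int_\R H_1(t,\xi(y_1),y,(\hat u_1,v),\hat p_1,\hat q_1,\hat r_1)\,dy_1=-K_2(\xi,v),
\]
so one Hamiltonian and one adjoint equation suffice.

\begin{coro}
{\rm(a)} Assume {\rm(I1)} and {\rm(I2)}, and let $g_1$ be affine in $x$. Suppose that, almost everywhere,
\begin{enumerate}
\item $\sup_vK_1(\cdot,v)$ is concave on $V_1$, and $\hat u_1$ maximises $K_1(\hat x,\cdot)$ over $\mathbf A_1$;
\item $\inf_v\underline K(\cdot,v)$ is convex on $V_2$, and $\hat u_2$ minimises $\underline K(\hat x,\cdot)$ over $\mathbf A_2$.
\end{enumerate}
Then $J(u_1,\hat u_2)\le J(\hat u)\le J(\hat u_1,u_2)$ for all $u_1\in\mathcal A_1$ and $u_2\in\mathcal A_2$.

{\rm(b)} Under the assumptions of Theorem \ref{nec}, the derivative of $J$ at $\hat u$ vanishes in every direction of both players if and only if
\[
\int_\R\partial_{u_1}H_1\,dy_2=0\quad\text{and}\quad\int_\R\partial_{u_2}H_1\,dy_1=0\quad\text{a.e.},
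\]
where the derivatives are evaluated at $(t,\hat x,y,\hat u,\hat p_1,\hat q_1,\hat r_1)$.
\end{coro}
\dproof
Apply Theorems \ref{suff} and \ref{nec} with the above choice of adjoint processes.
\fproof

\section{Examples}
In both examples $T_0=T+2$, $Y_1=B(T+1)-B(T)$ and $Y_2=B(T+2)-B(T+1)$. For Donsker delta functionals of Gaussian variables see \cite{AaOU}. Since $Y$ is independent of $\mathcal F_T$, we have $M(t,y)=\varphi(y_1)\varphi(y_2)$, where $\varphi$ is the standard normal density. We take $x_0=0$, $\gamma=0$, $f_2=g_2=0$ and $\hat u=(0,0)$. The adjoint processes of player 2 are zero, and $h_2=0$.

\subsection{Concavity in a real variable is not enough}\label{ex1}
Let $\mathcal A_i$ consist of all controls with values in $[-1,1]$, and let
\[
b=y_2u_1,\qquad\sigma=0,\qquad f_1=y_2\,x\,u_1,\qquad g_1=0.
\]
Then $\hat x=0$, the triple $(\hat p_1,\hat q_1,\hat r_1)=0$ solves \eqref{adj}, and $h_1(x,v)=\varphi(y_1)\varphi(y_2)\,y_2\,x\,v$. Assumption (I1) holds because $\hat p_i=0$ and $|x^u|\le T|y_2|$.

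For every real number $x$ and every $v$ we have $\int_\R h_1(x,v)dy_2=0$. So both maximised Hamiltonians vanish on $\R$, and the maxima at $\hat x$ are attained by $\hat u$. Thus all four conditions of \cite[Theorem 4.2]{DrO2} hold when $x$ is read as a real variable.

However, the control $u_1=1$ gives $x(t,y)=ty_2$, and
\[
J_1(1,0)=\int_0^Tt\,\E[Y_2^2]\,dt=\frac{T^2}2>0=J_1(\hat u).
\]
Hence $\hat u$ is not a Nash equilibrium. Condition 2 of Theorem \ref{suff} excludes this example: on the functions $\xi(y_2)=cy_2$ we have $\hat{\mathcal H}_1(\xi)=\varphi(y_1)|c|$, which is not concave.

\subsection{The martingale assumption cannot be dropped}\label{ex2}
Let $\mathbf A_i=\R$, $b=0$, $\sigma=u_1$, $f_1=0$ and $g_1(x,y)=x$. Then $\hat p_1=\varphi(y_1)\varphi(y_2)$ and $\hat q_1=\hat r_1=0$ solve \eqref{adj}, and $h_1=0$. So $D=G=0$, and (I2) and conditions 1--3 of Theorem \ref{suff} hold for any $V_1,V_2$.

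The process $\int_0^t(T-s)^{-1/2}dB(s)$, $t<T$, is a Brownian motion run with the unbounded clock $\log(T/(T-t))$. It therefore reaches $1$ at a stopping time $\tau<T$ a.s. The control $u_1(t)=(T-t)^{-1/2}\mathbf 1_{\{t\le\tau\}}$ gives $x(T,y)=1$. If this control is admissible, then $J_1(u_1,0)=1>0=J_1(\hat u)$, although only the martingale property in (I1) fails.

\end{document}
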